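\documentclass{amsart}
\usepackage{a4,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\bT}{\overline{\mathcal T}}
\newcommand{\Po}{\mathcal P}
\newcommand{\Li}{\mathcal L}
\newcommand{\Ha}{\mathcal H}
\newcommand{\No}{\mathcal N}
\newcommand{\Er}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\epsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\fu}{\underline f}
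\newcommand{\su}{\underline\sigma}
\newcommand{\Gu}{\underline G}
\newcommand{\Go}{\overline G}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title[Error estimates for a probabilistic scheme]{Nearly optimal error
estimates for a monotone probabilistic scheme for degenerate
Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the monotone probabilistic time discretization of Akian and Fodjo
for Hamilton-Jacobi-Bellman equations with a switching control and a
continuum control. For bounded Lipschitz data and time step $h$, its error
was known to lie between $-Ch^{1/10}$ and $Ch^{1/4}$. We bound it by
$C\sqrt{h\log(1/h)}$, with no ellipticity assumption. The upper bound holds
under the monotonicity condition of the scheme, and the lower bound under
the strict form of this condition. When the diffusion matrices do not depend
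on the state, the bounds become $C\sqrt h$, which is optimal. In general the
logarithm cannot be removed: we construct a degenerate problem whose error is
at least $c\sqrt{h\log(1/h)}/\log\log(1/h)$.
\end{abstract}

\maketitle

\section{Introduction}

Let $T$ be a finite horizon, $\M$ a finite set of switching controls and
$\U\subset\R^p$ a set of continuum controls. We write $\alpha=(m,u)$ for an
element of $\M\times\U$. A progressively measurable control $(\alpha_s)$
drives a state in $\R^d$ through
\[ d\xi_s=f^{\alpha_s}(\xi_s)\,ds+\sigma^{\alpha_s}(\xi_s)\,dW_s , \]
where $W$ is a $d$-dimensional Brownian motion. The value function
\[ v(t,x)=\sup_{(\alpha_s)}\EE\Big[\int_t^T
e^{-\int_t^s\delta^{\alpha_\tau}(\xi_\tau)d\tau}\ell^{\alpha_s}(\xi_s)\,ds
+e^{-\int_t^T\delta^{\alpha_\tau}(\xi_\tau)d\tau}\psi(\xi_T)
\Bigm|\xi_t=x\Big] \]
is, for bounded Lipschitz data, the bounded viscosity solution of the
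Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{HJB}
-\partial_tv-\Ha(x,v,Dv,D^2v)=0,\qquad v(T,\cdot)=\psi,
\end{equation}
with
\[ \Ha(x,r,p,\Gamma)=\sup_\alpha\Big\{\tfrac12
\tr\big(\sigma^\alpha(x)\sigma^\alpha(x)\tp\Gamma\big)+f^\alpha(x)\cdot p
-\delta^\alpha(x)r+\ell^\alpha(x)\Big\}. \]

In~\cite{FTW}, Fahim, Touzi and Warin discretized such equations in time by
weighted expectations along an uncontrolled Euler scheme. In~\cite{AF1,AF},
Akian and Fodjo changed the weights, using a polynomial of degree $4k+2$ for
the second order terms and an upwind weight for the first order ones. Their
scheme is monotone when a certain trace bound $\bar a$ satisfies
$\bar a\le4k+2$. The main error estimate of~\cite{AF} for its solution $v^h$ is
\begin{equation}\label{old}
-C_1h^{1/10}\le v^h-v\le C_2h^{1/4}.
\end{equation}
It follows from the theorem of Barles and Jakobsen~\cite{BJ}. The same two
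exponents appear in~\cite{FTW} and in the recent work of Xu and Yue~\cite{XY}.

Better exponents are known for other schemes. Debrabant and
Jakobsen~\cite{DJ}, and Jakobsen, Picarelli and Reisinger~\cite{JPR},
obtained $1/4$ on both sides for semi-Lagrangian schemes and piecewise
constant policies. With Gaussian increments, Kharroubi, Langren\'e and
Pham~\cite{KLP} obtained $1/2$ on one side and $1/6$ on the other. For
uniformly elliptic equations with $C^{1,1}$ coefficients, Krylov~\cite{K13}
proved the order $2/3$ in the space step of finite differences, which
corresponds to $h^{1/3}$. For the nondegenerate one dimensional $G$-heat
equation, Song~\cite{Song} proved a bound of order $\sqrt h\log(1/h)$.

Here, we show that, for bounded Lipschitz data, the scheme of~\cite{AF}
satisfies
\begin{equation}\label{new}
|v^h-v|\le C\sqrt{h\,\big(1+L^2\log(1/h)\big)},
\end{equation}
where $L$ is the Lipschitz constant of the maps $\sigma^\alpha$
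(Theorem~\ref{th-main}). The bound on $v^h-v$ holds under weaker assumptions
than~\eqref{old}. For the bound on $v-v^h$ we add one restriction, the strict
inequality $\bar a<4k+2$, which can always be met by increasing $k$. No
ellipticity is assumed, and the parameters of the scheme need only be
continuous in $x$. When $L=0$, the order $\sqrt h$ is attained
(Proposition~\ref{prop-half}). When $L>0$, a degenerate example shows
that~\eqref{new} is optimal up to a factor $\log\log(1/h)$
(Theorem~\ref{th-log}). In particular, an $O(\sqrt h)$ estimate is false in
general.

We use three ideas of Krylov~\cite{K97,K00}: shaking the coefficients,
averaging supersolutions, and exchanging the roles of the equation and of the
scheme. The shaking is done by an inf-convolution, a standard tool for
viscosity solutions~\cite{CIL}. In the classical argument, an average at scale
$\eps$ has a consistency error $h\eps^{-3}$, which leads to $h^{1/4}$. We do
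not estimate this error. Instead, we write the residual of the average for one
dynamics as an average, with another \emph{nonnegative} weight, of the
residual for the other dynamics. This requires weights with heavy tails along
the ranges of the diffusion matrices, and the logarithm is the second moment
of these tails.

Section~\ref{sec-scheme} recalls the scheme and rewrites it as a controlled
Markov chain. Supersolutions are regularized in Section~\ref{sec-reg} and
averaged in Section~\ref{sec-weights}. We deduce~\eqref{new} in
Section~\ref{sec-error}, and give the examples in Section~\ref{sec-opt}.

\section{The probabilistic time discretization of Akian and Fodjo}
\label{sec-scheme}

Let $T/h$ be an integer, $\T_h=\{0,h,\dots,T-h\}$ and $\bT_h=\T_h\cup\{T\}$.
We denote by $|\cdot|$ the Euclidean norm of vectors and matrices, by $N$ a
standard normal vector of $\R^d$, and by $\gamma_\vartheta$ the law, or the
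density, of $\sqrt\vartheta N$. We make two assumptions.
\begin{itemize}
\item[\bf(H1)] The maps $\psi,f^\alpha,\sigma^\alpha,\delta^\alpha,\ell^\alpha$
are bounded by $K$ and $K$-Lipschitz. We denote by $L\in[0,K]$ a Lipschitz
constant of all the $\sigma^\alpha$.
\item[\bf(H2)] We are given an integer $k\ge0$ and continuous maps
$\su^m,\fu^m,\Sigma^\alpha,g^\alpha$ of $x$, with $\su^m$ of size $d\times d$,
such that, for all $\alpha=(m,u)$,
\begin{gather*}
\sigma^\alpha(\sigma^\alpha)\tp
=\su^m\big(I+\Sigma^\alpha(\Sigma^\alpha)\tp\big)(\su^m)\tp,\qquad
f^\alpha=\fu^m+\su^mg^\alpha,\\
|g^\alpha|\le K,\qquad
\tr\big(\Sigma^\alpha(\Sigma^\alpha)\tp\big)\le\bar a\le4k+2 .
\end{gather*}
\end{itemize}
Both follow from the assumptions under which~\eqref{old} is proved
in~\cite{AF}. We need neither the invertibility of $\su^m$ nor the
compactness assumption (A2) made there.

With $g=g^\alpha(x)$ and $\Sigma_j$ the nonzero columns of
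$\Sigma^\alpha(x)$, set
\begin{gather*}
\Po^{\alpha,x}(y)=1+\sqrt h\sum_i(g_iy_i+|g_iy_i|)+\Po^2(y),\\
\Po^2(y)=\sum_j\frac{|\Sigma_j|^2}{4k+2}
\Big(\frac{(\Sigma_j\cdot y/|\Sigma_j|)^{4k+2}}{\EE[N_1^{4k+2}]}-1\Big).
\end{gather*}
Then $\Po^{\alpha,x}\ge1-\bar a/(4k+2)\ge0$. The scheme
of~\cite[Section~4]{AF} is $v^h(T,\cdot)=\psi$ and
$v^h(t,\cdot)=T_h(v^h(t+h,\cdot))$ for $t\in\T_h$, where
\[ T_h(\phi)(x)=\sup_\alpha\frac{h\ell^\alpha(x)+\EE\big[
\phi\big(x+h\fu^m(x)+\sqrt h\,\su^m(x)N\big)\Po^{\alpha,x}(N)\big]}
{h\delta^\alpha(x)+\EE[\Po^{\alpha,x}(N)]}. \]

Up to Section~\ref{sec-error}, constants depend only on $K,T,d,k,\#\M$, and
also on $4k+2-\bar a$ when this number is assumed positive. The step $h$ is
always small in terms of these quantities.

The operator $T_h$ is monotone, and $T_h(\phi+r)\le T_h(\phi)+(1+Ch)r$ for
constants $r\ge0$. By Fatou's lemma it preserves bounded lower semicontinuous
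functions. So $v^h$ is well defined, and $|v^h|\le C$. For~\eqref{HJB} we use
\cite[Proposition~2.1]{BJ}: under (H1), the comparison principle holds between
bounded continuous viscosity sub- and supersolutions, and
\begin{equation}\label{regv}
|v|\le C,\qquad|v(t,x)-v(t',x')|\le C\big(|x-x'|+|t-t'|^{1/2}\big).
\end{equation}

Given a constant $K_1$, let $\No$ be the set of centered probability laws
$\nu$ on $\R^d$ with covariance $I$, with all third order moments bounded by
$K_1\sqrt h$ in absolute value, and with $\int e^{|y|^2/K_1}d\nu\le K_1$. We
take $K_1$ large, so that $\gamma_1\in\No$. Given $c_0\in(0,1]$, let
\[ \No_+=\{\nu\in\No:\ \nu\ge c_0\gamma_{\beta_0}\},\qquad\beta_0=1/(8k+8), \]
with $c_0$ small, so that $\gamma_1\in\No_+$. We say that a pair $(b,S)$ is
\emph{frozen at $(x,\alpha)$} if
$|b-f^\alpha(x)|+|S-\sigma^\alpha(x)|\le K_1\sqrt h$.

\begin{lemma}\label{lem-chain}
If $K_1$ is large enough, then for each $(x,\alpha)$ there are
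$\tilde h=h+O(h^{3/2})$, a pair $(b,S)$ frozen at $(x,\alpha)$ and a random
vector $\zeta$ with law $\nu\in\No$, such that
\[ T_h(\phi)(x)=\sup_\alpha\frac{\tilde h\ell^\alpha(x)
+\EE\,\phi(x+hb+\sqrt hS\zeta)}{1+\tilde h\delta^\alpha(x)} . \]
If $\bar a<4k+2$ and $c_0$ is small enough, then $\nu\in\No_+$.
\end{lemma}
\begin{proof}
Let $R^\alpha=(I+\Sigma^\alpha(\Sigma^\alpha)\tp)^{1/2}$. By (H2) and the
polar decomposition, at each point $x$,
\begin{equation}\label{polar}
\sigma^\alpha=\su^mR^\alpha O^\alpha\quad\text{with $O^\alpha$ orthogonal.}
\end{equation}
The polynomial $\Po^2$ is even and $\EE\Po^2(N)=0$. Since
$\EE N_1^{4k+4}=(4k+3)\EE N_1^{4k+2}$, we also have
$\EE[\Po^2(N)NN\tp]=\Sigma^\alpha(\Sigma^\alpha)\tp$. Put
$\tilde h=h/\EE\Po^{\alpha,x}(N)$, and let $Z$ have density
$(\tilde h/h)\Po^{\alpha,x}\gamma_1$. Then $\EE Z=\sqrt h\,g^\alpha+O(h)$, the
covariance of $Z$ is $\Gamma=(R^\alpha)^2+O(\sqrt h)$, its third moments are
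$O(\sqrt h)$, and $\EE e^{|Z|^2/4}\le C$. As $R^\alpha\ge I$, we get
$\Gamma^{1/2}=R^\alpha+O(\sqrt h)$. It suffices to take
\[ b=\fu^m+h^{-1/2}\su^m\EE Z,\quad S=\su^m\Gamma^{1/2}O^\alpha,\quad
\zeta=(O^\alpha)\tp\Gamma^{-1/2}(Z-\EE Z). \]
If $\bar a<4k+2$, the density of $Z$ is at least $\gamma_1/C$. Since
$I/2\le\Gamma\le(4k+4)I$, that of $\zeta$ is at least $e^{-(4k+4)|y|^2}/C$.
\end{proof}

\section{Regularization of supersolutions and freezing of the coefficients}
\label{sec-reg}

The following notion lets us treat $v$ and $v^h$ together. Let
$\No'\subset\No$ be nonempty. A Borel function $V$ on $\bT_h\times\R^d$, with
$|V|\le C$ and $V(T,\cdot)=\psi$, is an \emph{$\No'$-supersolution} if, for all
$t\in\T_h$, $x$ and $\alpha$,
\begin{equation}\label{super}
\EE\,V(t+h,x+\Delta)-V(t,x)
+h\big(\ell^\alpha(x)-\delta^\alpha(x)V(t,x)\big)\le Ch^{3/2}
\end{equation}
for some random vector
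$\Delta=hf^\alpha(x)+\sqrt h\sigma^\alpha(x)\zeta+R$, where the law of $\zeta$
is in $\No'$, $|\EE R|\le Ch^{3/2}$ and $\EE|R|^2\le Ch^2$.

\begin{lemma}\label{lem-super}
The function $v$ is a $\{\gamma_1\}$-supersolution. If $\bar a<4k+2$, then
$v^h$ is an $\No_+$-supersolution.
\end{lemma}
\begin{proof}
The second assertion follows from Lemma~\ref{lem-chain}. For the first one,
comparison shows that $v(t,x)$ is at least the payoff of the constant control
$\alpha$ on $[t,t+h]$ with final reward $v(t+h,\cdot)$. Take
$\Delta=\xi_{t+h}-x$ and $\zeta=h^{-1/2}(W_{t+h}-W_t)$, and use (H1),
\eqref{regv} and $\EE|\xi_s-x|^2\le Ch$.
\end{proof}

With a constant $M\ge1$ to be chosen in Section~\ref{sec-weights}, set
\[ \eps=M\sqrt{h(1+L^2\log(1/h))},\qquad
\Er(s,y)=\eps+|y|+|s|^{1/2}+|s|+L^2|y|^2/\eps . \]
Thus $\sqrt h/\eps\le1/M$, and $\eps$ is small. Given a frozen pair $(b,S)$
and a law $\nu$, let $Q_\nu$ be the law on $\R^{1+d}$ of
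$(h,hb+\sqrt hS\zeta)$, where $\zeta$ has law $\nu$. It acts on functions by
$Q_\nu\phi(z)=\int\phi(z+z')Q_\nu(dz')$. The next result requires no
regularity of $V$.

\begin{theorem}\label{th-reg}
Let $V$ be an $\No'$-supersolution. There is a function $U$ on $\R^{1+d}$
with the following properties.
\begin{enumerate}
\item[(i)] $|U(t+s,x+y)-U(t,x)|\le C(|y|+|s|^{1/2}+|s|)$ everywhere.
\item[(ii)] $|U|\le C$ on $[0,T]\times\R^d$, $U\le V+C\eps$ on
$\bT_h\times\R^d$, and $U(T,\cdot)\ge\psi-C\eps$.
\item[(iii)] Let $t\in[0,T]$, let $(b,S)$ be frozen at $(x,\alpha)$, and put
$c=\ell^\alpha(x)-\delta^\alpha(x)U(t,x)$. For every $(s,y)\in\R^{1+d}$ there
is $\nu\in\No'$ such that
\[ (Q_\nu U-U)(t+s,x+y)+hc\le Ch\,\Er(s,y). \]
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\beta\ge1$ such that $\EE|\Delta|^2\le\beta h$ and
$|\EE\Delta|\le\beta h/2$, both for the increments in~\eqref{super} and for
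$\Delta=hb+\sqrt hS\zeta$. Let
\[ \varphi(s,y)=(\eps^2+|y|^2+\beta|s|)^{1/2},\qquad
\Phi(s,y)=\varphi(s,y)+\beta|s| . \]
By concavity of the square root, for any random vector $\eta$,
\begin{equation}\label{conc}
\EE\,\varphi(s',y+\eta)\le\varphi(s,y)+|\EE\eta|
+\frac{\EE|\eta|^2+\beta(|s'|-|s|)}{2\varphi(s,y)} .
\end{equation}
In particular, for the above increments,
\begin{equation}\label{decr}
\EE\,\Phi(s+h,y+\Delta)\le\Phi(s,y)-\beta h/2\qquad\text{if }s+h\le0 .
\end{equation}
Fix $\Lambda_0\ge\max(K,1)$ with $\Lambda_0\beta/2\ge1+K(2+\sup|V|)$. For
constants $\lambda,\Lambda_1$ chosen below, let
$\Lambda(t')=\Lambda_0e^{\lambda(T-t')}$ and $U=U_0-\Theta$, where
\begin{gather*}
U_0(t,x)=\inf_{t'\in\bT_h,\ x'\in\R^d}
\big\{V(t',x')+\Lambda(t')\Phi(t-t',x-x')\big\},\\
\Theta(t)=\Lambda_1\big((t-T+h)_+^{1/2}+(t-T+h)_+\big).
\end{gather*}
Property (i) is inherited from $\Phi$ and $\Theta$. Clearly $U\le V+C\eps$ on
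$\bT_h\times\R^d$, and $|U|\le\sup|V|+1$ on $[0,T]\times\R^d$. A backward
induction on $t'$ using~\eqref{super} and~\eqref{decr} gives
$V(t',x')\ge\psi(x)-\Lambda_0\Phi(t'-T,x'-x)$. Hence $U_0(T,\cdot)\ge\psi$,
and (ii) holds.

For (iii), let $z_1=(t_1,x_1)=(t+s,x+y)$, and let $(t',x')$ attain the infimum
defining $U_0(z_1)$ up to $h\eps$. Below, $\varphi$ and $\Phi$ are evaluated
at $(t_1-t',x_1-x')$, $\Lambda$ at $t'$, and $\Er$ at $(s,y)$.

Suppose first that $t'<T$. Take $\Delta$ and $\zeta$ from~\eqref{super} at
$(t',x',\alpha)$, let $\nu$ be the law of $\zeta$, and put
$\eta=hb+\sqrt hS\zeta-\Delta$. Since $|x-x'|\le|y|+\varphi$ and
$\sqrt h\le\eps\le\varphi$,
\[ |\EE\eta|\le Ch(\varphi+|y|),\qquad
\EE|\eta|^2\le Ch(\varphi^2+L^2|y|^2). \]
So $\EE\,\Phi(t_1-t',x_1-x'+\eta)\le(1+Ch)\Phi+Ch\Er$ by~\eqref{conc}. Also
$|V(t',x')-U_0(z_1)|\le\Lambda\Phi+h\eps$, and therefore, by (i),
\[ |\ell^\alpha(x')-\delta^\alpha(x')V(t',x')-c|
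\le C\Lambda\Phi+C_\lambda\Er . \]
Here only $C_\lambda$ depends on $\lambda$ and $\Lambda_1$. Using
$(t'+h,x'+\Delta)$ as a competitor in the infimum, we obtain
\[ (Q_\nu U_0-U_0)(z_1)+hc\le
\big(e^{-\lambda h}(1+Ch)-1+Ch\big)\Lambda\Phi+C_\lambda h\Er . \]
The first term on the right is nonpositive for $\lambda=3C$. Since $\Theta$ is
nondecreasing, (iii) follows.

Suppose now that $t'=T$. Take any $\nu\in\No'$ and keep $(T,x')$ as a
competitor. If $t_1+h\le T$, then~\eqref{decr} and the choice of $\Lambda_0$
give $(Q_\nu U_0-U_0)(z_1)+hc\le h\eps$. If $t_1+h>T$, then~\eqref{conc}
bounds this quantity by $Ch(1+(h+|t_1-T|)^{-1/2})$. This is at most
$\Theta(t_1+h)-\Theta(t_1)$ when $\Lambda_1$ is large.
\end{proof}

\section{Heavy-tailed averages and their estimates}\label{sec-weights}

In this section, convolutions of measures on $\R^{1+d}$ are written as
products, with unit $1$. Densities are identified with measures, and
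$\langle w,\phi\rangle=\int\phi\,dw$.

We start with a band-limited mollifier. For $z=(s,y)$, let
$\|z\|=|s|/\eps^2+|y|/\eps$ and $\omega(z)=\eps^{-d-2}(1+\|z\|)^{-d-4}$, so
that
\begin{equation}\label{peetre}
\omega(z+z')\le(1+\|z'\|)^{d+4}\omega(z).
\end{equation}
Let $\B$ be the Banach space of continuous functions $\rho$ with
$|\rho|_\B=\sup|\rho|/\omega<\infty$ whose Fourier transform is supported in
$\{(\tau,\xi):\eps^2|\tau|+\eps|\xi|\le1\}$. Such a function equals its
convolution with the rescaling of a fixed Schwartz function. With
\eqref{peetre}, this gives Bernstein's inequalities
$|\partial_s^iD_y^j\rho|\le C_{ij}\eps^{-2i-j}|\rho|_\B\,\omega$. Hence, for
every probability measure $Q$,
\begin{equation}\label{slow}
|\rho Q-\rho|_\B\le C|\rho|_\B\int\|z\|(1+\|z\|)^{d+4}Q(dz).
\end{equation}
Convolving $\omega$ with a rescaled nonnegative band-limited Schwartz
function, and normalizing, we get a probability density $\rho_0\in\B$ with
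$\omega/C\le\rho_0\le C\omega$.

We next add the tails. Fix $u_0\in\U$ and write $f_m=f^{(m,u_0)}$,
$\sigma_m=\sigma^{(m,u_0)}$. Let $\beta_2>0$ and an integer $l\ge2$ be
constants to be chosen. For $j\ge l$, put
\[ \theta_j=j^{-2}e^{-jh/4},\qquad r_j=jh+L\sqrt{jh}. \]
Elementary summations give
\begin{equation}\label{sums}
\sum_j\theta_j\le\frac2l,\qquad
\sum_j\theta_j(\sqrt{jh}+jh)\le C\sqrt h,\qquad
\sum_j\theta_jr_j^2\le C\eps^2 .
\end{equation}
The last one is the only source of the logarithm. For a sequence
$\bx=(x_j)_{j\ge l}$ in $\R^d$, let $\Gamma_j^m$ be the law of
$\big(jh,\ jhf_m(x_j)+\sqrt{\beta_2jh}\,\sigma_m(x_j)N\big)$, and set
\[ A_\bx=\frac l{4\,\#\M}\sum_{m\in\M}\sum_{j\ge l}\theta_j\Gamma^m_j,\qquad
\mu_\bx=(1-a_0)\sum_{n\ge0}A_\bx^n , \]
where $a_0\le1/2$ is the mass of $A_\bx$, which does not depend on $\bx$. Then
$\mu_\bx$ is a probability measure and $\mu_\bx A_\bx\le\mu_\bx$. We say that
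$\bx$ is \emph{close to $x$} if $r_j|x_j-x|\le\eps$ for all $j$. With $U$ as in
Theorem~\ref{th-reg}, define the smooth function
\[ F_\bx(z)=\int U(z+z')\,(\rho_0\mu_\bx)(dz'). \]

\begin{theorem}\label{th-transfer}
The constants $\beta_2,l,M$ can be chosen so that the following holds. Let
$t,x,\alpha,b,S,c$ be as in Theorem~\ref{th-reg}\,(iii), and let $\bx$ be close
to $x$.
\begin{enumerate}
\item[(i)] If $\No'=\{\gamma_1\}$, then
$(Q_\nu F_\bx-F_\bx)(t,x)+hc\le Ch\eps$ for all $\nu\in\No$.
\item[(ii)] If $\No'=\No_+$, then $\Li F_\bx(t,x)+c\le C\eps$, where
$\Li=\partial_t+b\cdot D+\frac12\tr(SS\tp D^2)$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first one is a pointwise form of Lindeberg's
replacement estimate. We write $G=Q_{\gamma_1}$, $\Gu=Q_{\gamma_{\beta_0}}$
and $\Go=Q_{\gamma_{\beta_1}}$.

\begin{lemma}\label{lem-kernel}
There are $\beta_1\ge1$ and $C$, independent of $l$ and $M$, such that for
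$\nu\in\No$, $i,j\ge0$ and $n=i+j+1\ge2$,
\[ \big|(Q_\nu-G)G^j\Gu^i\big|\le Cn^{-2}(1+\sqrt{nh})\,\Go^n
\quad\text{as measures.} \]
\end{lemma}
\begin{proof}
Let $\vartheta=j+\beta_0i\in[\beta_0n/2,n]$. For $p\le4$ we have
$|D^p\gamma_\vartheta(y)|\le Cn^{-(d+p)/2}e^{-|y|^2/(4n)}$. Hence, for
$\beta_1\ge4$,
\[ |D^p\gamma_\vartheta(y-y')|\le
Cn^{-p/2}e^{|y'|^2/\beta_1}\gamma_{\beta_1n}(y). \]
Take $\beta_1=\max(4,2K_1)$. Expand $\gamma_\vartheta(y-y')$ in $y'$ to third
order, and integrate against $(\nu-\gamma_1)(dy')$. The terms of order at most
two cancel, so
\[ |(\nu-\gamma_1)*\gamma_\vartheta|\le
C(\sqrt h\,n^{-3/2}+n^{-2})\gamma_{\beta_1n}. \]
Take the images of these measures under $y\mapsto(nh,nhb+\sqrt hSy)$.
\end{proof}

\begin{lemma}\label{lem-weight}
Let $w=\rho\mu_\bx$, with $\rho\in\B$ and $\rho_0/2\le\rho\le2\rho_0$.
\begin{enumerate}
\item[(a)] If $Q$ is a product of at most $l$ measures $Q_\nu$ with
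$\nu\in\No\cup\{\gamma_{\beta_0}\}$, then $|wQ-w|\le(C_l/M)\,w$, with $C_l$
independent of $M$.
\item[(b)] $\langle w,\Er\rangle\le C\eps$.
\item[(c)] There are $\beta_2$ and $C$, independent of $l$ and $M$, such that,
if $(b,S)$ is frozen at $(x,\alpha)$ and $\bx$ is close to $x$, then
\[ \sum_{n\ge l}n^{-2}e^{-nh/2}\,w\Go^n\le(C/l)\,w . \]
\end{enumerate}
\end{lemma}
\begin{proof}
Assertion (a) follows from~\eqref{slow} and $\sqrt h/\eps\le1/M$.

For (b), the function $\Er_0=\Er-\eps$ satisfies
$\Er_0(z_1+\dots+z_n)\le n\sum_i\Er_0(z_i)$. We have
$\langle\rho_0,\Er_0\rangle\le C\eps$ by scaling, and
$\langle A_\bx,\Er_0\rangle\le C\eps$ by~\eqref{sums}. So
$\langle\mu_\bx,\Er_0\rangle\le C\eps\sum_nn^2a_0^{n-1}\le C\eps$, and (b)
follows.

For (c), let $\alpha=(m,u)$. By~\eqref{polar} and (H2),
\[ \sigma^\alpha(x)=\sigma_m(x)B,\qquad f^\alpha(x)=f_m(x)+\sigma_m(x)g',
\qquad|B|+|B^{-1}|+|g'|\le C . \]
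Let $\tau=nh$ and $Y=\sqrt\tau g'+\sqrt{\beta_1}BN$. The measure $\Go^n$ is the
law of
\[ \big(\tau,\ \tau b+\sqrt{\beta_1\tau}SN\big)
=\big(\tau,\ \tau f_m(x_n)+\sqrt\tau\sigma_m(x_n)Y+R\big), \]
where
\[ |R|\le C\sqrt h(\tau+\sqrt\tau|N|)+C|x-x_n|(\tau+L\sqrt\tau|Y|)
\le C\eps(1+\tau)(1+|N|). \]
By~\eqref{peetre}, removing $R$ from the argument of $\rho_0$ costs at most a
factor $C(1+\tau)^{d+4}(1+|N|)^{d+4}$. The law of $Y$, weighted by
$(1+|N|)^{d+4}$, has a density bounded, for $\beta_2$ large, by
\[ Ce^{-|y-\sqrt\tau g'|^2/\beta_2}
\le Ce^{\tau|g'|^2/\beta_2}e^{-|y|^2/(2\beta_2)}
\le Ce^{\tau/8}\gamma_{\beta_2}(y). \]
Thus $\rho_0\Go^n\le Ce^{\tau/4}\rho_0\Gamma^m_n$. The sum in (c) is therefore
at most $(C/l)\rho_0\mu_\bx A_\bx\le(2C/l)w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-transfer}]
Let $q=e^{-h}$ and $H=\Gu^l$. For $i\in\{0,l\}$, $lh\le1$ and $n=i+j+1\ge2$,
Lemma~\ref{lem-kernel} gives
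\begin{equation}\label{dom}
q^{j+1}\big|(Q_\nu-G)G^j\Gu^i\big|\le e_n\Go^n,\qquad e_n=Cn^{-2}e^{-nh/2},
\end{equation}
with $C$ independent of $l$ and $M$. By Lemma~\ref{lem-weight}, we may fix $l$,
and then take $M$ large, so that all the weights of that lemma satisfy
\begin{equation}\label{absorb}
\sum_{n\ge l}e_n\,w\Go^n\le w/16,\qquad|wH-w|\le w/4 .
\end{equation}
We shall increase $M$ again below.

Let $w=\rho_0\mu_\bx$ and $\phi(s,y)=U(t+s,x+y)-U(t,x)$. We have
$\Er(z\pm z')\le2\Er(z)+2\Er(z')$ and $\Er\ge\eps$. Hence
$|\phi|+|Q_\nu\phi|\le C\Er$ for $\nu\in\No$, and $\Er\le C\,H\Er$. By
Theorem~\ref{th-reg}, for each $z$ there is $\nu(z)\in\No'$ with
\begin{equation}\label{resid}
qQ_{\nu(z)}\phi(z)-\phi(z)+hc<Ch\Er(z).
\end{equation}
For a fixed law, this strict inequality holds on an open set. So we can choose
$z\mapsto\nu(z)$ constant on the sets of a countable Borel partition.

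\emph{Proof of (i).} Set
\[ w'=w-\sum_{j\ge0}q^{j+1}w(Q_\nu-G)G^j . \]
The terms with $j\ge l$ add up to at most $w/16$ in absolute value,
by~\eqref{dom} and~\eqref{absorb}. The other ones add up to at most
$(2lC_l/M)w$. So $0\le w'\le2w$ for $M$ large. Moreover $w'$ has mass $1$, and
$w'(qG-1)=w(qQ_\nu-1)$. Integrating~\eqref{resid} against $w'$ gives
\[ \langle w,qQ_\nu\phi-\phi\rangle+hc\le Ch\eps . \]
Replacing $q$ by $1$ changes the left hand side by $O(h\eps)$, and (i) follows.

\emph{Proof of (ii), first step: from $\Li$ to $G$.} Let $G_\tau$ be the law of
$(\tau,\tau b+\sqrt\tau SN)$, and $P=h^{-1}\int_0^he^{-\tau}G_\tau\,d\tau$.
By~\eqref{slow}, the map $\rho\mapsto\rho-\rho P$ has norm $O(1/M)$ on $\B$.
For $M$ large, a Neumann series gives $\rho'\in\B$ with $\rho'P=\rho_0$ and
$\rho_0/2\le\rho'\le2\rho_0$. The weight $w'=\rho'\mu_\bx$ has mass $1+O(h)$.
Let $\Li^*$ be the formal adjoint of $\Li$. Integrating
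$\frac d{d\tau}(e^{-\tau}w'G_\tau)=e^{-\tau}(\Li^*-1)(w'G_\tau)$ over $[0,h]$
yields $w'(qG-1)=h(\Li^*w-w)$. Now $\Li F_\bx(t,x)=\langle\Li^*w,\phi\rangle$
and $|\langle w,\phi\rangle|\le C\eps$. So it remains to show that
\begin{equation}\label{goal}
\langle w',qG\phi-\phi+hc\rangle\le Ch\eps .
\end{equation}

\emph{Second step: an adjoint equation.} Fix $s_0<0$. Let $\mathsf Q$ be the
Markov kernel whose increment from $z=(s,y)$ has law $Q_{\nu(z)}$ if
$s\ge s_0$, and law $G$ if $s<s_0$. Put $\chi=w'(1-qG)$ and
$\pi=\sum_{j\ge0}q^j\chi\mathsf Q^j$. This finite signed measure solves
\begin{equation}\label{adj}
\pi=\chi+q\pi\mathsf Q .
\end{equation}
So it has the same mass as $w'$, and it satisfies Duhamel's formula
\begin{equation}\label{duh}
\pi-w'=\sum_{j\ge0}q^{j+1}(\pi\mathsf Q-\pi G)G^j .
\end{equation}
Let $s_i=s_0+ih$. We prove by induction on $i$ that
\begin{equation}\label{ind}
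\pi\ge0\ \text{ on }\{s<s_i\},\qquad
w'/2\le\pi H\le2w'\ \text{ on }\{s<s_i+lh\}.
\end{equation}
Recall that each of $\mathsf Q,G,\Gu$ increases $s$ by exactly $h$. For $i=0$,
formula~\eqref{duh} gives $\pi=w'$ on $\{s<s_0\}$, and~\eqref{ind} follows
from~\eqref{absorb}.

Assume~\eqref{ind}, and let $\pi_i\ge0$ be the restriction of $\pi$ to
$\{s<s_i\}$. Then $\pi_iH\le2w'\le4w'H$ everywhere. For $n>l$, the measure
$\Go^n$ is the product of $H$ and a Gaussian probability measure, so
$\pi_i\Go^n\le4w'\Go^n$. Multiply~\eqref{duh} by $H$. On $\{s<s_{i+1}+lh\}$,
only $\pi_i$ contributes to the right hand side. Applying~\eqref{dom} at each
starting point, we get on this set
\[ |\pi H-w'H|\le\sum_{n>l}e_n\,\pi_i\Go^n\le w'/4 . \]
This proves the second part of~\eqref{ind} at rank $i+1$.

For the first part, we use $Q_\nu\ge c_0\Gu$ for $\nu\in\No_+$.
With~\eqref{adj} and $\pi_i\ge0$, it gives $\pi\ge\chi+qc_0\pi\Gu$ on
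$\{s<s_{i+1}\}$. Iterate this inequality $l$ times. By
Lemma~\ref{lem-weight}\,(a) and $1-q\le1/M$, we have
$|\chi|\le(C_l+1)w'/M$. So, on the same set,
\[ \pi\ge\sum_{j<l}(qc_0)^j\chi\Gu^j+(qc_0)^l\pi H
\ge\Big(\frac{c_0^l}{2e}-\frac{C_l'}M\Big)w' , \]
with $C_l'$ independent of $M$. This is nonnegative for $M$ large, which
completes the induction.

\emph{Last step.} We have shown that $\pi\ge0$ and $\pi H\le2w'$. Hence
$\langle\pi,\Er\rangle\le C\langle\pi H,\Er\rangle\le C\eps$. By~\eqref{adj}
and~\eqref{resid},
\[ \langle w',qG\phi-\phi+hc\rangle
=\langle\pi,q\mathsf Q\phi-\phi+hc\rangle
\le Ch\eps+C\int_{\{s<s_0\}}\Er\,dw' . \]
Letting $s_0\to-\infty$ gives~\eqref{goal}.
\end{proof}

\section{Error estimates for HJB equations}\label{sec-error}

\begin{theorem}\label{th-main}
Assume {\rm(H1)} and {\rm(H2)}. There are $C$ and $h_0>0$, depending only on
$K,T,d,k$ and $\#\M$, such that for $h\le h_0$,
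\[ v^h-v\le C\sqrt{h(1+L^2\log(1/h))}\qquad\text{on }\bT_h\times\R^d . \]
If moreover $\bar a<4k+2$, then
\[ |v^h-v|\le C\sqrt{h(1+L^2\log(1/h))}\qquad\text{on }\bT_h\times\R^d , \]
with $C$ and $h_0$ depending also on $4k+2-\bar a$.
\end{theorem}
\begin{proof}
Let $V$ be $v$ or $v^h$, as in Lemma~\ref{lem-super}, and let $U$ and $F_\bx$
be the associated functions. Theorem~\ref{th-transfer} applies to $F_\bx$ only
at points to which $\bx$ is close. We glue these functions by a penalized
infimum.

By Theorem~\ref{th-reg}\,(i) and Lemma~\ref{lem-weight}\,(b),
$|F_\bx-U|\le C\eps$. Couple $\mu_\bx$ and $\mu_{\bx'}$ by using the same
indices and the same normal vectors. Since $U$ is Lipschitz in $x$ and
$\sum_nna_0^{n-1}\le4$, we obtain
\begin{equation}\label{lipx}
|F_\bx-F_{\bx'}|\le C_1\sum_j\theta_jr_j|x_j-x_j'| .
\end{equation}
Define
\[ \Pi_\bx(x)=\frac{C_1}\eps\sum_j\theta_jr_j^2|x-x_j|^2,\qquad
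\bar v(t,x)=\inf_\bx\big\{F_\bx(t,x)+\Pi_\bx(x)\big\}. \]
By~\eqref{lipx}, replacing by $x$ all the $x_j$ with $r_j|x_j-x|>\eps$ does not
increase the expression in braces. The sequences close to $x$ form a compact
set for the product topology, on which this expression is continuous. So the
infimum is attained at some $\bx$ close to $x$. For such a sequence, $\Pi_\bx$
is a quadratic polynomial, and~\eqref{sums} gives
\begin{equation}\label{pen}
\Pi_\bx(x)+|D\Pi_\bx(x)|+|D^2\Pi_\bx|\le C\eps .
\end{equation}
Thus $|\bar v-U|\le C\eps$, and $\bar v$ is touched from above at $(t,x)$ by
the smooth function $\phi=F_\bx+\Pi_\bx$. For fixed $h$, the gradients of the
$F_\bx$ are bounded uniformly in $\bx$. With~\eqref{pen}, this shows that
$\bar v$ is continuous. By Theorem~\ref{th-reg}\,(ii), it is bounded on
$[0,T]\times\R^d$, and
\begin{equation}\label{ends}
\bar v(T,\cdot)\ge\psi-C\eps,\qquad
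\bar v\le V+C\eps\ \text{ on }\bT_h\times\R^d .
\end{equation}

Take first $V=v$. Let $t\in\T_h$, and let $\tilde h,b,S,\zeta$ be given by
Lemma~\ref{lem-chain} at $(x,\alpha)$. From $\bar v\le\phi$,
Theorem~\ref{th-transfer}\,(i) and~\eqref{pen}, we get
\[ \EE\,\bar v(t+h,x+hb+\sqrt hS\zeta)-\bar v(t,x)
+\tilde h\big(\ell^\alpha(x)-\delta^\alpha(x)\bar v(t,x)\big)\le Ch\eps . \]
So $T_h(\bar v(t+h,\cdot))\le\bar v(t,\cdot)+Ch\eps$. A backward induction
and~\eqref{ends} yield $v^h\le\bar v+C\eps\le v+C\eps$.

Assume now that $\bar a<4k+2$ and take $V=v^h$. For each $\alpha$, apply
Theorem~\ref{th-transfer}\,(ii) with $(b,S)=(f^\alpha(x),\sigma^\alpha(x))$.
Together with~\eqref{pen}, it gives
\[ \partial_t\phi+\Ha(x,\phi,D\phi,D^2\phi)\le C\eps\quad\text{at }(t,x). \]
A test function touching $\bar v$ from below at $(t,x)$ also touches $\phi$
from below, so it satisfies the same inequality. Therefore, for $C'$ large,
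$\bar v+C'\eps e^{(K+1)(T-t)}$ is a viscosity supersolution of~\eqref{HJB}
which dominates $\psi$ at time $T$. The comparison principle and~\eqref{ends}
yield $v\le\bar v+C\eps\le v^h+C\eps$.
\end{proof}

\section{Optimality of the estimates}\label{sec-opt}

The upwind weight already produces an error of order $\sqrt h$, of both signs,
for a linear equation with smooth data.

\begin{proposition}\label{prop-half}
Let $d=1$, with a single control, $\sigma=\su=f=g=1$,
$\fu=\Sigma=\delta=\ell=0$ and $\psi=\cos$. Then the maximum and the minimum of
$(v^h-v)(0,\cdot)$ are $\pm\sqrt{5/(2\pi)}\,Te^{-T/2}\sqrt h+O(h)$.
\end{proposition}
\begin{proof}
Let $\varkappa=\EE|N|=\sqrt{2/\pi}$, so that $\EE|N|^3=2\varkappa$. The linear
operator $T_h$ multiplies $e^{ix}$ by
\[ \frac{\EE\big[e^{i\sqrt hN}(1+\sqrt h(N+|N|))\big]}{1+\varkappa\sqrt h}
=1+(i-\tfrac12)h-\varkappa(i+\tfrac12)h^{3/2}+O(h^2). \]
Since $v(0,x)=e^{-T/2}\cos(x+T)$, we get
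\[ (v^h-v)(0,x)=-\varkappa Te^{-T/2}\sqrt h\,
\re\big[(i+\tfrac12)e^{i(x+T)}\big]+O(h).\qedhere \]
\end{proof}

The logarithm has another origin, the non-Gaussian fourth moment created by
$\Po^2$.

\begin{theorem}\label{th-log}
There are $c>0$ and a problem satisfying {\rm(H1)} and {\rm(H2)}, with $d=12$,
$\#\M=12$, $\#\U=1$, $T=1$, $k=0$, $\bar a=1$, $g=0$, $\delta=\ell=0$ and
singular matrices $\su^m$, such that for all small $h$ with $1/h\in\N$,
\[ \sup_x\,(v^h-v)(0,x)\ge c\,\frac{\sqrt{h\log(1/h)}}{\log\log(1/h)} . \]
\end{theorem}

In this problem, the controller bets on a three dimensional noise with
superharmonic functions. Such bets are never favourable for a Brownian motion,
but they can be for the random walk of the scheme. To change the bet, the
controller declares the position of the noise, and the error in this
declaration is the volatility of a penalized coordinate. The point is that bets
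at many scales can be changed at almost the price of one.

From now on, the notation of Sections~\ref{sec-reg}--\ref{sec-error} is
released, and constants are absolute. Let $\zeta\in\R^3$ have independent
coordinates, where $\sqrt2\,\zeta_1$ has density $\frac12(1+y^2)$ with respect
to the standard normal law, and $\zeta_2,\zeta_3$ are standard normal. Write
$\hat z=z_1+\sqrt{-1}\,z_2$ for $z\in\R^3$. As $\EE\zeta_1^2=1$ and
$\EE\zeta_1^4=9/4$,
\begin{equation}\label{mom}
\EE\hat\zeta=\EE\hat\zeta^2=\EE\hat\zeta^3=0,\qquad\EE\hat\zeta^4=-3/4 .
\end{equation}
For a large integer $J$, let $n=J^{56(J+1)}$. Let $Z_0,\dots,Z_n$ be a random
walk with steps distributed as $\zeta$, started from a given point with
$|Z_0|\le1$. Put $Z_{n+1}=Z_n$, and let $a_i\in\Z^3$ be a nearest integer point
to $Z_i$.

\begin{lemma}\label{lem-bet}
For $J$ large, there are
\begin{itemize}
\item a set $\F$, independent of $Z_0$, of at most $n^C$ smooth superharmonic
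functions on $\R^3$, bounded by $n^C$ together with their gradients;
\item adapted functions $\Psi_i$ and integers $\Lambda_i\ge1$, for
$0\le i\le n+1$, with $\Psi_{n+1}=0$ and the convention $\Psi_{-1}=0$;
\item a random variable $X$ with $\EE X\ge Jn/3$ and $\EE X^2\le n^C$,
\end{itemize}
such that, when all the steps have length at most $J$, we have $\Psi_i\in\F$,
$\sum_i\Lambda_i\le Cn\log J$, and
\begin{equation}\label{bet}
\sum_{i=0}^{n+1}\sup_z
\big\{\Psi_i(z)-\Psi_{i-1}(z)-\Lambda_i|z-a_i|^2\big\}\le-X .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Truncation of harmonic polynomials.} Let $\chi$ be smooth, equal to $1$
for $|w|\le2$ and to $0$ for $|w|\ge3$. Take a smooth nonnegative radial
density, supported in $1<|w|<4$ and large on $2\le|w|\le3$. Let $\phi_0$ be its
Newtonian potential, minus the constant value of this potential on the unit
ball. For a harmonic polynomial $P$ of degree at most $4$, put
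\[ \|P\|_R=\max_{|w|\le R}|P(w)|,\qquad
[P]_R(w)=\chi(w/R)P(w)+\|P\|_R\,\phi_0(w/R). \]
Then $[P]_R$ is superharmonic, bounded by $C\|P\|_R$, and equal to $P$ for
$|w|\le R$. Moreover, for $1\le l\le4$,
\begin{equation}\label{cut}
\big|D^l([P]_R-[P']_R)(w)\big|\le CR^{-l}\|P-P'\|_R\,(1+|w|/R)^{-1}.
\end{equation}

\emph{One scale.} Let $A=A_0\sqrt{\log J}$ with $A_0$ a large constant,
$\rho=AJ^2$ and $R=J^5$. Fix $j\in\{1,\dots,J\}$, and put $q=J^{8j}$ and
$w_i=Z_i/\sqrt q$. Cut $\{0,\dots,n-1\}$ into episodes of length $J^8q$. In an
episode starting at $i_0$, let $b_r=w_{i_0+rq}$ for $r\ge0$ and $b_r=b_0$ for
$r<0$. Let $H_0=0$ and
\[ c_r=J^{-4}\sum_{l=1}^{J^4}b_{r-l},\qquad
H_{r+1}=H_r+6(\hat b_r-\hat c_{r+1})^2-6(\hat b_r-\hat c_r)^2 . \]
Note that $c_{r+1}$ and $H_{r+1}$ are known at time $i_0+rq$. Write the times
of the episode as $i=i_0+(r+\tau)q$, with $r$ an integer and $0\le\tau<1$. We
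call the episode \emph{alive} as long as none of the following conditions has
failed:
\[ \max_{0\le l\le J^4}|w_i-b_{r-l}|\le\frac\rho2,\quad|w_i-b_r|\le J,\quad
|w_i-b_0|\le\frac R2,\quad|H_{r+1}|\le J^7 . \]
By the maximal inequality for sub-Gaussian walks, one of the first three
conditions fails during the episode with probability at most
$CJ^8(e^{-A^2/C}+e^{-J^2/C})$. By~\eqref{mom}, the sequence
\[ H_r-6(\hat b_r-\hat c_r)^2=H_{r+1}-6(\hat b_r-\hat c_{r+1})^2 \]
is a martingale started from $0$. Its increments have second moments at most
$CJ^4$, so its modulus exceeds $J^7/2$ during the episode with probability at
most $CJ^{-2}$. Hence, for $A_0$ and $J$ large, the episode stays alive
throughout with probability at least $2/3$.

Define
\[ \phi_r(w)=[-\re\hat z^4]_\rho(w-c_r)+[\re(H_r\hat z^2)]_R(w-b_0). \]
While the episode is alive, $|c_{r+1}-c_r|\le\rho J^{-4}$ and
$|H_{r+1}-H_r|\le6A^2$. By~\eqref{cut}, the second derivatives of
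$\phi_{r+1}-\phi_r$ are bounded by $CA^2\min(1,R/|w-b_r|)$, and the third ones
by $CA^2/\rho$. The definition of $H_{r+1}$ makes the second derivatives vanish
at $b_r$. Put $m(s)=\min(s/\rho,1,R/s)$, which is $1/\rho$-Lipschitz. As
$|w_i-b_r|\le J$, we obtain
\begin{equation}\label{hess}
|D^2(\phi_{r+1}-\phi_r)(w)|\le CA^2\big(m(|w-w_i|)+1/J\big).
\end{equation}
We now round $c_r$, $b_0$ and $H_r$, in the formula for $\phi_r$ only, to
lattices of mesh $J^{-4}$. By~\eqref{cut}, this changes $D^2\phi_r$ by at most
$CA/J^2$, so~\eqref{hess} remains true. Set
\[ \Phi^j_i(z)=q^2\big((1-\tau)\phi_r+\tau\phi_{r+1}\big)(z/\sqrt q) \]
if the episode is alive at time $i$, and $\Phi^j_i=0$ otherwise.

\emph{Sum over the scales.} Let $\Phi_i=\sum_j\Phi_i^j$ for $0\le i<n$, and
$\Phi_{-1}=\Phi_n=0$. These functions are superharmonic, and their derivatives
of order $0$ to $4$ are bounded by $n^{3/7}$. We claim that
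\begin{equation}\label{var}
\sum_{i=0}^n\sup_z|D^2(\Phi_i-\Phi_{i-1})(z)|\le CA^2n .
\end{equation}
Indeed, at scale $j$, each episode is switched on and off once. This
contributes at most $CJ^7q$ per episode, hence $Cn/J$ per scale. At the other
times, $D^2(\Phi^j_{i+1}-\Phi^j_i)(z)$ is either $0$ or
$D^2(\phi_{r+1}-\phi_r)(z/\sqrt q)$. Since $R/\rho\le J^3$, we have
$\sum_jm(J^{-4j}s)\le C$ for all $s\ge0$. So~\eqref{var} follows by
summing~\eqref{hess} over $j$, with $s=|z-Z_i|$.

On the ball of radius $2J$ around $Z_i$, the function $\Phi_i$ coincides with
the real part $P_i$ of a polynomial in $\hat z$ of degree at most $4$. The
coefficient of $\hat z^4$ is minus the number of alive scales. By~\eqref{mom},
for $0\le i<n$,
\begin{equation}\label{gain}
\EE[P_i(Z_{i+1})-P_i(Z_i)]\ge\tfrac34\cdot\tfrac23J=J/2 .
\end{equation}

\emph{Correction of the gradient.} Let $p_{-1}=0$ and
$p_i=p_{i-1}-D(P_i-P_{i-1})(Z_i)$. Then
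$p_n=\sum_{i<n}(DP_i(Z_{i+1})-DP_i(Z_i))$ is a sum of martingale increments,
by~\eqref{mom}. So $\EE|p_n|^2\le Cn^{1+6/7}$. Let $\bar p_i$ be a nearest
integer point to $p_i$. For $0\le i\le n$, set
\[ \Psi_i=\Phi_i+[\bar p_i\cdot z]_{n^2},\qquad
\Lambda_i=1+\big\lceil\sup|D^2(\Phi_i-\Phi_{i-1})|\big\rceil , \]
and let $\Lambda_{n+1}=n$. By~\eqref{var}, $\sum_i\Lambda_i\le Cn\log J$.

Assume that all the steps have length at most $J$, and let
$\Delta_i=\Psi_i-\Psi_{i-1}$. Then $|Z_i|<n^2$ and
$|p_i-p_{i-1}|\le2n^{3/7}$, so~\eqref{cut} gives $|D^2\Delta_i|\le\Lambda_i$.
Also $|D\Delta_i(Z_i)|\le2$ for $i\le n$, and $D\Delta_{n+1}(Z_n)=-\bar p_n$.
By Taylor's formula and $|z-a_i|^2\ge\frac34|z-Z_i|^2-3$, the $i$th term
of~\eqref{bet} is at most
\[ \Delta_i(Z_i)+|D\Delta_i(Z_i)|^2/\Lambda_i+3\Lambda_i . \]
Summing by parts, we get~\eqref{bet} with
\[ X=\sum_{i<n}\big(P_i(Z_{i+1})-P_i(Z_i)+\bar p_i\cdot(Z_{i+1}-Z_i)\big)
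-|\bar p_n|^2/n-Cn\log J . \]
This formula defines $X$ on the whole probability space. We have
$\EE X^2\le n^C$, and $\EE X\ge Jn/3$ by~\eqref{gain}.

It remains to count the functions. There are at most $n^C$ values of
$(i,a_i,\bar p_i)$. Given these, a nonzero $\Phi^j_i$ is determined by the
rounded values of $b_0,c_r,c_{r+1}$, which are within $R$ of $a_i/\sqrt q$, and
of $H_r,H_{r+1}$. This leaves at most $J^C$ choices per scale, and
$J^{CJ}\le n^C$ in all.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-log}]
We first build, for each small $h$, a problem in dimension $11$ satisfying (H1)
with an absolute constant.

\emph{Parameters.} Let $B=n^C$ bound the functions of $\F$, their gradients and
$\EE X^2$. Lemma~\ref{lem-bet} will be used $B^2$ times in a row. Put
$\Gamma=JnB^2$, and let $\Lambda=CnB^2\log J$ bound the sum of all the
$\Lambda_i$ in these runs. List as $F_0=0,F_1,\dots,F_I$ the convex
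combinations of two elements of $\F$ whose coefficients are fractions with
denominator at most $n^2$, and their translates by integer vectors of length at
most $n^2B^2$. The numbers $B,\Gamma,\Lambda,I$ are bounded by a fixed power of
$n$. So they are at most $h^{-1/20}$ if
\[ J=\lfloor c_1\log(1/h)/\log\log(1/h)\rfloor \]
with $c_1$ small. Let $F(s,z)=\sum_i\vartheta(s-i)F_i(z)$, where $\vartheta$ is
smooth, supported in $(-\frac12,\frac12)$, with
$0\le\vartheta\le1=\vartheta(0)$ and $|\vartheta'|\le4$. Choose two multiples
of $h$, $\tau\in[1/(4\Lambda),1/(2\Lambda)]$ and
$\tau'\in[h^{1/8},2h^{1/8}]$, and put $\omega=\pi/(2\tau)$.

\emph{The problem.} The variables are $z,a\in\R^3$ and
$y,\theta,s_1,s_2,S\in\R$, where $S$ is a score. The state is
\[ x=\big(y,\ \sqrt h\,z,\ \sqrt h\,S,\ h^{1/4}(\theta,s_1,s_2,a)\big). \]
The current bet, and the price for changing it, are
\[ \V=\cos^2\!\theta\,F(s_1,z)+\sin^2\!\theta\,F(s_2,z),\qquad
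\kappa(\theta,s_1,s_2,a)=\sup_z\{\partial_\theta\V-|z-a|^2\}. \]
We have $|\V|\le B$, $|\partial_\theta\V|\le2B$ and $|\kappa|\le2B$. The
function $\kappa$ is $CB$-Lipschitz, as one sees by substituting $z=a+z'$.
There are twelve switching controls, or modes. In each of them, the variables
which are not mentioned stay constant.
\begin{itemize}
\item In the \emph{noise} mode, $\sqrt h\,z$ is a standard Brownian motion. On
these three coordinates we take $\su=\operatorname{diag}(2^{-1/2},1,1)$ and
$\Sigma=(1,0,0)\tp$, and $\su$ vanishes on the others. One step of the scheme
adds a copy of $\zeta$ to $z$.
\item In the \emph{exchange} mode, $\dot\theta=\omega$, $\dot S=-\omega\kappa$,
and $y$ has no drift and volatility $\min(\sqrt h\,|z-a|,h^{1/4})$.
\item In each of the ten other modes, one of the five coordinates of
$(s_1,s_2,a)$ moves with velocity $\pm1/\tau'$. When it is $s_1$, we let
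$\dot S=-8B\cos^2\theta/\tau'$. When it is $s_2$, we let
$\dot S=-8B\sin^2\theta/\tau'$.
\end{itemize}
We take $\fu=f$ in all modes, and $\su=\sigma$, $\Sigma=0$ outside the noise
mode. Let
\[ V_0=\frac{h\Gamma}{10\,\omega},\qquad
\beta=\frac{\sqrt{V_0}}4\asymp\sqrt{\frac{hJ}{\log J}}
\asymp\frac{\sqrt{h\log(1/h)}}{\log\log(1/h)} . \]
The final reward is
\[ \psi=\beta\min\big(1,(20S/\Gamma-4)_+\big)-\min(|y|,1). \]
All the data are bounded and Lipschitz in $x$, uniformly in $h$. For instance,
the drift of $\sqrt h\,S$ has Lipschitz constant at most
$C\sqrt h\,Bh^{-1/8}h^{-1/4}\le C$. We start from $x=0$.

\emph{A lower bound on $v^h$.} By dynamic programming, $v^h(0,0)$ is at least
the payoff of any adapted strategy for the Markov chain of the scheme. Play
$B^2$ successive runs of Lemma~\ref{lem-bet}, each one translated by the
integer point nearest to its starting point. The steps of the walk are made in
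the noise mode.

To pass from $\Psi_{i-1}$ to $\Psi_i$, move $a$ to $a_i$, and split the change
into $\Lambda_i$ equal changes $\Delta$. For each of them, $\theta$ is
initially a multiple of $\pi/2$, so one of $s_1,s_2$ has weight zero in $\V$.
Move it, at no cost, to the index of the next function, and then use the
exchange mode during the time $\tau$. During this quarter turn,
$\partial_\theta\V=|\sin2\theta|\Delta$, and so
\[ \kappa\le|\sin2\theta|\,\sup_z\{\Delta(z)-|z-a|^2\}. \]
The integral of $|\sin2\theta|$ over the quarter turn is $1$. So $S$ decreases
by at most this supremum, plus a Riemann sum error $CB\omega h\le1$. After the
last run, or as soon as a step is longer than $J$, only move $a$.

The total time needed is at most
$nB^2h+\Lambda\tau+\Lambda(I+CJ)\tau'\le1$. A step longer than $J$ occurs with
probability at most $CnB^2e^{-J^2/C}=o(1)$. Otherwise, \eqref{bet} gives
$S_T\ge\sum X-\Lambda$, where the sum is over the runs. Given the past, each
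$X$ has mean at least $Jn/3$ and second moment at most $B$. Since
$\Lambda=o(\Gamma)$, Chebyshev's inequality shows that $S_T\ge\Gamma/4$ with
probability $1-o(1)$. Finally $|z-a|\le1$ during the exchanges, so
$\EE|y_T|\le\sqrt h=o(\beta)$. Therefore
\begin{equation}\label{win}
v^h(0,0)\ge(1-o(1))\beta .
\end{equation}

\emph{An upper bound on $v$.} Take any control in continuous time, and let
\[ Y_t=\int_0^t\min(|z-a|^2,h^{-1/2})\,d\theta,\qquad
E_t=e^{\eta(S_t-Y_t)}(1+\eta\V_t),\qquad\eta=B^{-2}. \]
Note that $1+\eta\V\ge1/2$, and that $\langle y\rangle=hY/\omega$. In the noise
mode, $E$ has a nonpositive drift, because $\V$ is superharmonic in $z$. The
same holds in the ten moving modes, because $|\partial_sF|\le4B$. In the
exchange mode, the definition of $\kappa$ and the inequality $4B\le h^{-1/2}$
give $d(S-Y)/d\theta\le-\partial_\theta\V$. Hence
$dE/d\theta\le4\eta^2B^2E=4\eta E$. As $\theta_T\le\omega$, It\^o's formula
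yields $\EE E_T\le e^{4\eta\omega}$. Since $\omega=o(\Gamma)$ and
$\eta\Gamma=Jn$,
\[ \PP(S_T-Y_T\ge\Gamma/10)\le2e^{-\eta(\Gamma/10-4\omega)}=o(1), \]
uniformly in the control. Let
$p=\PP(Y_T\ge\Gamma/10)=\PP(\langle y\rangle_T\ge V_0)$. Then
$\PP(S_T>\Gamma/5)\le p+o(1)$.

Write $y$ as a time change of a Brownian motion $W'$, and stop it when
$\langle y\rangle$ reaches $V_0$. Since
$\PP(|W'_{V_0}|\le p\sqrt{V_0}/2)\le p/2$, we get
\[ \EE|y_T|\ge\EE\big[|W'_{V_0}|;\ \langle y\rangle_T\ge V_0\big]
\ge p^2\sqrt{V_0}/4=\beta p^2 . \]
Also $\langle y\rangle_T\le\sqrt h$, so $\EE(|y_T|-1)_+\le\EE y_T^4\le Ch$.
The payoff is thus at most $\beta(p-p^2+o(1))$, and
$v(0,0)\le(1/4+o(1))\beta$. With~\eqref{win}, this gives
$(v^h-v)(0,0)\ge\beta/2$ for small $h$.

\emph{A single problem.} Add a twelfth coordinate, which never moves. When it
equals a large integer $1/h$, use the above data. Interpolate linearly between
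consecutive integers, and keep the data constant below the first of them. The
data are uniformly bounded, so the result is Lipschitz. It satisfies (H2),
because the noise mode does not depend on $h$. The claimed bound holds at the
point $(0,1/h)$.
\end{proof}

\begin{remark}
Three questions remain open here: the factor $\log\log(1/h)$ between
Theorems~\ref{th-main} and~\ref{th-log}, the necessity of the logarithm in the
bound on $v-v^h$, and the validity of that bound when $\bar a=4k+2$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AF1} M.~Akian and E.~Fodjo.
From a monotone probabilistic scheme to a probabilistic max-plus algorithm for
solving Hamilton-Jacobi-Bellman equations. arXiv:1709.09049, 2017.

\bibitem{AF} M.~Akian and E.~Fodjo.
Probabilistic max-plus schemes for solving Hamilton-Jacobi-Bellman equations.
arXiv:1801.01780, 2018.

\bibitem{BJ} G.~Barles and E.~R. Jakobsen.
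Error bounds for monotone approximation schemes for parabolic
Hamilton-Jacobi-Bellman equations. \emph{Math. Comp.}, 76:1861--1893, 2007.

\bibitem{CIL} M.~G. Crandall, H.~Ishii, and P.-L. Lions.
User's guide to viscosity solutions of second order partial differential
equations. \emph{Bull. Amer. Math. Soc.}, 27:1--67, 1992.

\bibitem{DJ} K.~Debrabant and E.~R. Jakobsen.
Semi-Lagrangian schemes for linear and fully non-linear diffusion equations.
\emph{Math. Comp.}, 82:1433--1462, 2013.

\bibitem{FTW} A.~Fahim, N.~Touzi, and X.~Warin.
A probabilistic numerical method for fully nonlinear parabolic PDEs.
\emph{Ann. Appl. Probab.}, 21:1322--1364, 2011.

\bibitem{JPR} E.~R. Jakobsen, A.~Picarelli, and C.~Reisinger.
Improved order 1/4 convergence for piecewise constant policy approximation of
stochastic control problems. \emph{Electron. Commun. Probab.}, 24, no.~59,
2019.

\bibitem{KLP} I.~Kharroubi, N.~Langren\'e, and H.~Pham.
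Discrete time approximation of fully nonlinear HJB equations via BSDEs with
nonpositive jumps. arXiv:1311.4505, 2013.

\bibitem{K97} N.~V. Krylov.
On the rate of convergence of finite-difference approximations for Bellman's
equations. \emph{Algebra i Analiz}, 9(3):245--256, 1997.

\bibitem{K00} N.~V. Krylov.
On the rate of convergence of finite-difference approximations for Bellman's
equations with variable coefficients. \emph{Probab. Theory Related Fields},
117:1--16, 2000.

\bibitem{K13} N.~V. Krylov.
Rate of convergence of difference approximations for uniformly nondegenerate
elliptic Bellman's equations. arXiv:1203.2905, 2012.

\bibitem{Song} Y.~Song.
A Berry--Esseen bound of order $(1+\log n)/\sqrt n$ for Peng's central limit
theorem. arXiv:2610.15419, 2026.

\bibitem{XY} H.~Xu and X.~Yue.
Error bounds for boundary-stopped positive cubature schemes for
Hamilton--Jacobi--Bellman equations. arXiv:2609.17186, 2026.

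\end{thebibliography}

\end{document}
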